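# Confidence Intervals from Local Solutions of Non-convex Penalized Regression with Random Weights, in Quasi-polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex penalties such as SCAD and MCP are usually fitted by local algorithms. Inference for the population version of the problem then relies on the computed point being close to a non-degenerate population local solution. We show that an algorithm can secure this property once a small $\ell_1$ term with independent Gaussian weights is added to a piecewise smooth penalty. With high probability over the weights, the algorithm finds a certifiably non-degenerate local solution in quasi-polynomial time. For sub-Gaussian data with conditional response variance bounded below, sample splitting then gives root-$N$ Wald intervals for a strict local solution of the perturbed population problem. The required sample size is quasi-polynomial in the problem parameters. It is polylogarithmic in the dimension when the other parameters, including the largest eigenvalue of the design, are bounded. No linear model, restricted eigenvalue condition or non-degeneracy condition is assumed. In contrast, an arbitrary local solution can be spurious at exponential sample sizes. The method also finds exact local minimizers of box-constrained quadratic programs in quasi-polynomial time when only the linear term is randomly perturbed.

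**Keywords:** confidence interval; local solution; non-convex penalty; random design; smoothed analysis

## 1 Introduction

Concave penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) select variables with less shrinkage than the LASSO. The price is an objective with many local solutions, whose global minimization is NP-hard (Chen et al., 2017). Inference therefore has to start from a local solution.

Let $X\in\mathbb R^p$ and $Y\in\mathbb R$ be random. Omitting the intercept, the population penalized problem is

$$\min_\beta\ E(Y-X^T\beta)^2+\sum_{j=1}^pP_j(|\beta_j|).\tag{1}$$

Its sample average approximation (SAA) replaces the expectation by an average over independent observations. Extending the LASSO theory of Lu et al. (2017), Yu et al. (2020) used normal maps to turn a local SAA solution into confidence intervals for a local solution of (1). They fix $p$, impose a nonsingularity condition at a population solution, and study SAA solutions near it. They leave growing dimension open.

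The obstacle is that a local algorithm need not stop near such a population solution. Loh and Wainwright (2015) control all stationary points, but need a sparse model and restricted curvature that dominates the concavity of the penalty. Mei et al. (2018) match sample and population critical points of smooth risks by assuming quantitative non-degeneracy. Generic linear perturbations remove degeneracy in semialgebraic problems (Drusvyatskiy et al., 2016), and proximal methods avoid non-degenerate saddles (Davis and Drusvyatskiy, 2022). These two results are qualitative, and a union bound over active sets loses an exponential factor. Areces et al. (2026) use random tilts to find stationary points, but for convex problems. Without perturbation, even finding a KKT point of a box-constrained quadratic program is CLS-complete (Fearnley et al., 2024).

In this paper we replace $P_j(t)$ by $P_j(t)+w_jt$, where the $w_j$ are independent normal variables with a small mean $\omega$ and a smaller standard deviation $\sigma$. Let $K$ bound the scale of the data and the penalty, and let $\delta$ be a failure probability. Let $s\le p$ bound the number of large coordinates of the gradient of the loss, and let $M$ be of order $\max(K,s,1/\sigma,1/\delta)$. Under Assumptions 1–3 below, we construct Wald intervals for a strict local solution of the perturbed population problem from

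$$M^{O(1+\log s/\log\log M)}$$

observations. The search for the solution takes time of the same form, multiplied by a polynomial in $p$. One may take $s$ of order $K\lambda_{\max}(EXX^T)/\omega^2$, so $p$ can far exceed the sample size. To our knowledge, no subexponential guarantee was previously available without a curvature or non-degeneracy condition. The target depends on the weights, and the pilot sample and the algorithm decide which local solution it is.

The argument has three steps. First, we move the weights along a random path that ends at the prescribed $w$, always restarting from the best point found so far. An energy estimate shows that the iterates are Hölder continuous in mean, whatever the landscape. Second, this continuity limits the active sets that can be reached in a short time. The number of nearly degenerate coordinates therefore falls geometrically from one time scale to the next. Third, a non-degenerate point persists under sampling error.

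Several ingredients have precedents. Random penalty weights appear in Meinshausen and Bühlmann (2010), and sample splitting for model-free targets in Rinaldo et al. (2019). Our viewpoint is that of smoothed analysis (Spielman and Teng, 2004). Random linear terms isolate global optima (Beier and Vöcking, 2006), and a global optimum under random-walk perturbations rarely switches (Devroye et al., 2013). Lemma 3 is an analogue that needs no global optimization. Balancing a count of patterns against a rank is familiar from the smoothed analysis of local max-cut (Etscheid and Röglin, 2017).

Section 2 sets up the problem. Section 3 gives the procedure and the main theorems. Section 4 shows what goes wrong with fixed weights or arbitrary local solutions, and Section 5 discusses limitations. Proofs are in the supplementary material at the end.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $|\beta|$ is the vector of absolute values. Running times count real arithmetic operations. A random draw, or an evaluation of an elementary function, of $P_j$, of its derivatives or of its scalar proximal map, costs one operation. A symmetric eigenproblem costs $O(p^3)$.

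## 2 Background and problem transformations

### 2.1 Transformation of the penalties

Fix $K\ge1$ and $\omega,\delta\in(0,1]$.

**Assumption 1.** Each $P_j$ is continuous and nondecreasing on $[0,\infty)$, with $P_j(0)=0$. At most two knots divide this half-line into closed pieces. On each piece, $P_j$ is twice differentiable, $-K\le P_j''\le0$, and $P_j''$ is $K$-Lipschitz. At a knot, the left derivative does not exceed the right derivative.

The adaptive LASSO, SCAD, MCP, log and transformed $\ell_1$ penalties all qualify. We draw

$$w=\omega\mathbf 1+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_p),\qquad 0<\sigma\le\frac{\omega}{4\sqrt{\log(4p/\delta)}},\tag{2}$$

and call $w$ *admissible* if $w\in[\omega/2,3\omega/2]^p$. The perturbed population and SAA objectives both have the form

$$F_w(\beta)=L(\beta)+\sum_{j=1}^p\phi_j^w(\beta_j),\qquad \phi_j^w(x)=P_j(|x|)+w_j|x|,\tag{3}$$

where $L(\beta)=\beta^T\Sigma\beta-2\gamma^T\beta+L(0)$. Write $q=\nabla L$ and $R=2K/\omega$, and let

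$$\mathcal B=\Big\{\beta:\ L(\beta)+\sum_jP_j(|\beta_j|)\le K,\ \|\beta\|_1\le R\Big\}.$$

**Assumption 2.**

(a) $L$ is nonnegative and convex, $L(0)\le K$, and $\max_{j,k}|\Sigma_{jk}|\le K$.

(b) For every $\beta\in\mathcal B$, at most $s$ indices satisfy $|q_j(\beta)|\ge\omega/4$, where $1\le s\le p$.

Part (b) always holds with $s=p$. By part (a), $F_w(\beta)\le F_w(0)$ implies $\beta\in\mathcal B$ when $w$ is admissible.

### 2.2 Background on stationary points

For admissible $w$, the function $\phi_j^w(x)+Kx^2/2$ is convex. The subdifferential $\partial\phi_j^w(x)$ is the interval between the two one-sided derivatives. We call $\beta$ *$\epsilon$-stationary* if $-q_j(\beta)$ is within $\epsilon$ of $\partial\phi_j^w(\beta_j)$ for every $j$.

The *breakpoints* of $\phi_j^w$ are zero, the knots and their negatives. A *cell* is either a breakpoint or one of the open intervals into which the breakpoints divide $\mathbb R$. A *corner* is a pair $(b,c)$, where $b$ is a breakpoint and $c$ is a one-sided derivative of $\phi_j^w$ at $b$. Each coordinate has at most 11 cells and 10 corners. Corners are where the normal map can fail to be differentiable. The *margin* of coordinate $j$ is

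$$m_j(\beta,w)=\min_{\text{corners }(b,c)}\max\{|\beta_j-b|,\ |q_j(\beta)+c|\}.$$

A coordinate is *free* if it is not at a breakpoint. With $A$ the set of free coordinates, the restricted Hessian is

$$Q(\beta)=2\Sigma_{AA}+\operatorname{diag}\{P_j''(|\beta_j|)\}_{j\in A}.$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Let $\beta,\beta'\in\mathcal B$ be $\epsilon$-stationary for admissible $w,w'$ respectively, with $\epsilon\le\omega/8$. Put $\Delta=4K\|\beta-\beta'\|_1+\|w-w'\|_\infty+3\epsilon$.*

*(a) At most $s$ indices satisfy $\beta_j\ne0$ or $m_j(\beta,w)\le\omega/4$.*

*(b) $\|\beta-\beta'\|_1\le(9K/\omega)\sqrt{2s}\,\big\||\beta|-|\beta'|\big\|_2$.*

*(c) $|m_j(\beta,w)-m_j(\beta',w')|\le\Delta$. If $m_j(\beta,w)>\Delta$, then $\beta_j$ and $\beta_j'$ lie in the same cell.*

*(d) A free coordinate $\beta_j$ is at distance at least $\{m_j(\beta,w)-\epsilon\}/K$ from every breakpoint.*

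### 2.3 Regular points

Define

$$M=\lceil\max\{K,s,1/\sigma,1/\delta,1000\}\rceil,\qquad d=2+\Big\lfloor\frac{\log s}{\log(\log_{21}M)}\Big\rfloor,\tag{4}$$

and put $\rho=M^{-25}$, $\mu=\rho^d$ and $\epsilon=\mu^4$. Then $d\le2+\log_2s$, $1/\omega\le M$ and $\log(4p/\delta)\le M^2$.

For admissible $w$, call $\beta^\circ$ *regular* if it is $\epsilon$-stationary and

$$\|\beta^\circ\|_0\le s,\qquad\|\beta^\circ\|_1\le R,\qquad\min_jm_j(\beta^\circ,w)\ge\mu,\qquad Q(\beta^\circ)\succeq(\rho/2)I.$$

The last condition is void if there are no free coordinates. All the conditions can be checked directly. For a regular point with free set $A$, let

$$U=\{\beta:\ \beta_{A^c}=\beta^\circ_{A^c},\ \|\beta-\beta^\circ\|_2\le\mu^2\}.$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $\beta^\circ$ is regular. Let $F'$ be obtained from $F_w$ by changing each entry of $(\Sigma,\gamma)$ by at most $\mu^5$. On $U$, the function $F'$ is twice differentiable in $\beta_A$ with Hessian at least $(\rho/4)I$. Its minimizer over $U$ lies in the relative interior of $U$ and is a strict local minimizer of $F'$ on $\mathbb R^p$.*

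Taking $F'=F_w$ shows that a regular point locates an exact local solution. For piecewise quadratic penalties, that solution is obtained from one linear system.

## 3 Construction of confidence intervals using a random path of weights

The procedure uses the following *descent routine* for an admissible $w$.

1. Take proximal gradient steps on $F_w$ with step size $\kappa=1/(4Kp)$, until a step of Euclidean length at most $\kappa\epsilon$ has been taken. Call the new point $\beta$.
2. If $\beta$ has free coordinates, let $u$ be a unit eigenvector for the least eigenvalue of $Q(\beta)$, padded with zeros. If one of $\beta\pm\epsilon u$ lowers $F_w$ by at least $\epsilon^3$, move there and go back to 1. In all other cases return $\beta$.

Ties are broken by fixed measurable rules. Table 1 gives the full procedure. It uses a pilot sample of size $N_0$ and an independent main sample of size $N$.

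**Table 1: Construction of the confidence intervals for given weights $w$**

| Step | Operation |
|---|---|
| 1 | Put $n=\mu^{-2}$ and draw $\tau$ uniformly from $\{n+1,\dots,2n\}$. Set $\xi_\tau=(w-\omega\mathbf 1)/\sigma$. For $k=\tau-1,\dots,0$, set $\xi_k=e^{-1/n}\xi_{k+1}+(1-e^{-2/n})^{1/2}g_k$, with independent $g_k\sim\mathcal N(0,I_p)$. Put $w^k=\omega\mathbf 1+\sigma\xi_k$. |
| 2 | Let $L$ be the pilot loss. For $k=0,\dots,\tau$, choose the point among $0,\beta^0,\dots,\beta^{k-1}$ with the least value of $F_{w^k}$. If $w^k$ is admissible, apply the descent routine for $w^k$ to it. Call the result $\beta^k$. |
| 3 | If $w$ is admissible and $\beta^\circ=\beta^\tau$ is regular, continue. Otherwise report failure. |
| 4 | Let $\hat\beta$ minimize the main-sample objective (3) over $U$. Report the intervals (6) for $j\in A$, and $\{\beta_j^\circ\}$ for $j\notin A$. |

### 3.1 Stability along the path

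If $w$ has the law (2), the chain in Step 1 is stationary and reversible. We may therefore regard it as running forward indefinitely, independently of $\tau$. With $u=\ell/n$,

$$\xi_{k+\ell}=e^{-u}\xi_k+(1-e^{-2u})^{1/2}g,\tag{5}$$

where $g\sim\mathcal N(0,I_p)$ is independent of $\xi_0,\dots,\xi_k$. The next lemma uses no property of the objective beyond boundedness.

**Lemma 3.** *Let $(\xi_k)$ be the stationary chain (5), for any integer $n\ge2$, and let $F_k(x)=f(x)+\sigma\xi_k^Tt(x)$. Suppose $x_k$ is a function of $\xi_0,\dots,\xi_k$ satisfying*

$$0\le f(x_k)\le B,\qquad\sigma\|t(x_k)\|_1\sqrt{2\log(2p)}\le B,\qquad F_k(x_k)\le F_k(x_l)\ \text{ for all }l\le k.$$

*If $\tau$ is uniform on $\{n+1,\dots,2n\}$ and independent of the chain, then for $1\le\ell\le n/2$,*

$$E\|t(x_\tau)-t(x_{\tau-\ell})\|_2\le42\,\frac B\sigma\sqrt{\frac\ell n}.$$

### 3.2 Regularity of the computed solution

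Our main result applies to any fixed quadratic loss satisfying Assumption 2. In particular, $\Sigma$ may be singular.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $w$ has the law (2). Steps 1–3 use at most $p^CM^{Cd}$ operations. With probability at least $1-\delta$ over $w$ and the draws in Step 1, they return a regular point.*

By Markov's inequality, the algorithm succeeds with probability at least $1-\sqrt\delta$ at every $w$ outside a set of probability $\sqrt\delta$. The algorithm does not adjust the final weights.

### 3.3 Confidence intervals for the population penalized parameters

**Assumption 3.** The observations are independent copies of $(X,Y)$. We have $E\exp(2X_j^2/K)\le2$ for every $j$, $E\exp(2Y^2/K)\le2$, and $\operatorname{Var}(Y\mid X)\ge1/K$ almost surely.

Let $\Lambda>0$ be an upper bound for $\lambda_{\max}(EXX^T)$, with $\Lambda=\infty$ allowed. In (4), use

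$$s=\min\{p,\lceil512K\Lambda/\omega^2\rceil\}.$$

Let $\hat Q$ be the restricted Hessian of the main-sample objective at $\hat\beta$. Let $\hat V$ be the main-sample covariance matrix of $2X_A(Y-X^T\hat\beta)$. The intervals are

$$\hat\beta_j\pm\Phi^{-1}(1-\alpha/2)\frac{\hat v_j}{\sqrt N},\qquad\hat v_j^2=(\hat Q^{-1}\hat V\hat Q^{-1})_{jj}.\tag{6}$$

If these quantities are undefined, we report the whole line. The target $\tilde\beta$ is the minimizer over $U$ of the population objective (3).

**Theorem 2.** *Suppose Assumptions 1 and 3 hold and $\min(N_0,N)\ge M^{Cd}$, for a sufficiently large absolute constant $C$. With probability at least $1-\delta$, the pilot sample has the following two properties.*

*(a) If $w$ is drawn from (2) independently of the data, Steps 1–3 return a regular point with probability at least $1-\delta$.*

*(b) For every admissible $w$ and every regular point $\beta^\circ$ of the pilot objective, $\tilde\beta$ is a strict local solution of (1) with penalties $P_j(t)+w_jt$. It satisfies $\tilde\beta_j=\beta_j^\circ$ for $j\notin A$. For each $j\in A$ and $\alpha\in(0,1)$, the probability over the main sample that (6) contains $\tilde\beta_j$ is within $\delta$ of $1-\alpha$. With probability at least $1-\delta$, all the intervals have length at most $\Phi^{-1}(1-\alpha/2)M^C/\sqrt N$.*

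Coverage thus holds at all admissible weights. Randomness of the weights is needed only to ensure that the procedure reports an answer.

Take $\sigma$ equal to its upper bound in (2). If $K,\Lambda,\omega,\delta$ are fixed, a power of $\log p$ observations suffices and Steps 1–3 run in polynomial time. More generally, suppose $K,\Lambda,1/\omega,1/\delta$ and $\log p$ are all at most $\exp(\sqrt{\log N})$. Then $M^{Cd}=N^{o(1)}$, so the pilot sample can be a negligible fraction of the data.

### 3.4 Extension to quadratic programs and subset selection

Theorem 1 gives a smoothed complexity bound for the problem that Fearnley et al. (2024) proved hard in the worst case.

**Theorem 3.** *Let $p\ge3$. Let the symmetric matrix $H$ and the vector $c$ have entries in $[-1,1]$, and let $\tilde c\sim\mathcal N(c,\sigma^2I_p)$ with $0<\sigma\le1$. Given only $H,\tilde c,\sigma$ and $\delta\in(0,1)$, a randomized algorithm finds an exact strict local minimizer of $x^THx+\tilde c^Tx$ on $[0,1]^p$, with probability at least $1-\delta$, in*

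$$\{p/(\sigma\delta)\}^{O(\log p/\log\log p)}$$

*operations.*

For discrete problems, a single time scale suffices and the bound is polynomial.

**Theorem 4.** *Let $\mathcal X\subset\{0,1\}^p$ have a known element, and let $f:\mathcal X\to[0,B]$ with $B\ge1$. Suppose each point has at most $\nu$ neighbors other than itself, and that $f$ and the neighbor lists are available at unit cost. Let $0<\sigma\le1$. Given $\xi\sim\mathcal N(0,I_p)$, a randomized algorithm finds, with probability at least $1-\delta$, a point at which $f(x)+\sigma\xi^Tx$ is strictly smaller than at all its neighbors. Its expected running time is polynomial in $p,B,\nu,1/\sigma$ and $1/\delta$.*

This covers the cost-effective regression discussed by Yu et al. (2020), with exact indicator costs that are randomly perturbed. There $f$ is the residual mean square of a subset plus its nominal cost, and neighbors add, drop or swap a variable.

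## 4 Examples

### 4.1 Example 1: Fixed weights

No procedure gives short valid intervals for all distributions at a fixed weight. Take $p=1$, the MCP with $P'(t)=(\lambda-t/a)_+$, and any $w\ge0$. Let $X\sim\mathcal N(0,1/(2a))$ and $Y=a(\lambda+w+\eta)X+\varepsilon$, with independent standard normal $\varepsilon$.

The objective has slope $-\eta$ on $(0,a\lambda)$. Its only local solution is $0$ for small $\eta<0$, and $a(\lambda+\eta)$ for $\eta>0$. For any $N$, the two sampling laws merge as $\eta\to0$. An interval with coverage $1-\alpha$ under both must therefore have length at least $a\lambda$ with probability at least $1-2\alpha-o(1)$.

### 4.2 Example 2: Nonsingularity without margins

Take $p=2$, $w=0$ and the MCP with $\lambda=1$, $a=2$. Let the predictors have unit variances and correlation $0.9$, and let $\gamma=(1/2,1/2)$. Near zero, the objective minus its value at zero is

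$$\tfrac12\beta^T\begin{pmatrix}1.5&1.8\\1.8&1.5\end{pmatrix}\beta+2\sum_j(-\beta_j)_+.$$

So zero is a strict local solution, and the matrix is nonsingular. Adding a small $\eta>0$ to both entries of $\gamma$ creates two strict local solutions, $(4\eta/3,0)$ and $(0,4\eta/3)$. Nonsingularity alone therefore does not make the normal map injective, and Lemma 2 of Yu et al. (2020) needs a stronger hypothesis at such points. We do not use that lemma.

### 4.3 Example 3: Arbitrary local solutions

Random weights do not by themselves make every local solution trustworthy.

**Proposition 1.** *Take the MCP with $\lambda=1$ and $a=1/4$. There are Gaussian linear models, satisfying Assumption 3 with $K=O(p)$, for which the following holds uniformly over $w\in[0,0.01]^p$ and $p^C\le N\le2^p$ as $p\to\infty$. With probability at least $1/2-o(1)$, the SAA objective (3) has a strict local solution at sup-norm distance more than $0.05$ from every population local solution.*

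For the same models, with fixed $\omega$ and $\delta$ and $\sigma$ at its upper bound in (2), Theorem 2 needs only $p^{O(\log p/\log\log p)}$ observations.

## 5 Discussion

For most penalty weights, a local solution that supports valid inference can be found without assumptions on the population landscape. Three limitations remain. First, the target solves the perturbed problem. It is $3\omega/2$-stationary for (1), but need not be close to a local solution of (1). Second, the constants are far from practical, and the results should be read as complexity bounds. Third, the bounds in Theorems 1–3 are quasi-polynomial. We do not know whether the number $d$ of time scales can be bounded by a constant in general.

## Supplementary Material: Proofs

### S.1 Proof of Lemma 1

(a) If $\beta_j\ne0$, every element of $\partial\phi_j^w(\beta_j)$ has the sign of $\beta_j$ and absolute value at least $\omega/2$. Hence

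$$\operatorname{sign}(\beta_j)\,q_j(\beta)\le-\omega/4.\tag{7}$$

Every corner has $|c|\ge\omega/2$, so $m_j\le\omega/4$ also implies $|q_j|\ge\omega/4$. Now apply Assumption 2(b).

(b) Nonnegativity of $L$ along coordinate lines gives $q_j^2\le4\Sigma_{jj}L$, so $\|q\|_\infty\le2K$ on $\mathcal B$. Let $J=\{j:\beta_j\beta_j'<0\}$. By convexity of $L$ and (7),

$$0\le\{q(\beta)-q(\beta')\}^T(\beta-\beta')\le-\frac\omega2\sum_{j\in J}|\beta_j-\beta_j'|+4K\sum_{j\notin J}\big||\beta_j|-|\beta_j'|\big|.$$

Thus $\|\beta-\beta'\|_1\le(1+8K/\omega)\big\||\beta|-|\beta'|\big\|_1$. By (a), the last vector has at most $2s$ nonzero entries.

(c) The first claim holds because $\|q(\beta)-q(\beta')\|_\infty\le2K\|\beta-\beta'\|_1$ and each corner moves by $|w_j-w_j'|$.

For the second claim, choose $y\in\partial\phi_j^w(\beta_j)$ and $y'\in\partial\phi_j^w(\beta_j')$ with

$$|y+q_j(\beta)|\le\epsilon,\qquad|y'+q_j(\beta')|\le\epsilon+|w_j-w_j'|.$$

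Suppose the cells differ. By convexity of $\phi_j^w(x)+Kx^2/2$, some corner $(b,c)$ has $b$ between $\beta_j$ and $\beta_j'$, and $c+Kb$ between $y+K\beta_j$ and $y'+K\beta_j'$. Then $|c-y|\le|y-y'|+2K|\beta_j-\beta_j'|$, which gives $m_j(\beta,w)\le\Delta$.

(d) Let $b$ be an endpoint of the cell of $\beta_j$, and let $c$ be the derivative at $b$ from inside that cell. Then $|q_j+c|\le\epsilon+K|\beta_j-b|$, so $m_j\le\epsilon+K|\beta_j-b|$. ∎

### S.2 Proof of Lemma 2

The proof of Lemma 1(d) shows that the free coordinates of $\beta^\circ$ are more than $\mu^2$ from every breakpoint. Hence $F'$ is twice differentiable on $U$, with Hessian at least

$$(\rho/2-K\mu^2-2s\mu^5)I\succeq(\rho/4)I.$$

The perturbation changes each $q_j(\beta^\circ)$ by at most $2(R+1)\mu^5\le\mu^4$. So $\|\nabla_AF'(\beta^\circ)\|_2\le2\sqrt s\mu^4$. By strong convexity, the minimizer $\beta'$ over $U$ satisfies $\|\beta'-\beta^\circ\|_2\le8\sqrt s\mu^4/\rho<\mu^2$.

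For $j\notin A$, stationarity and the margin condition place $-q_j(\beta^\circ)$ inside $\partial\phi_j^w(\beta_j^\circ)$, at distance at least $\mu$ from its endpoints. The perturbed loss gradient at $\beta'$ differs from $q_j(\beta^\circ)$ by at most $\mu^4+2(K+1)\sqrt s\mu^2<\mu/2$. Consequently, as $h\to0$,

$$F'(\beta'+h)-F'(\beta')\ge\frac\rho8\|h_A\|_2^2+\Big\{\frac\mu2-O(\|h\|_1)\Big\}\|h_{A^c}\|_1.$$

The right side is positive for small $h\ne0$. ∎

### S.3 Proof of Lemma 3

Put $t_k=t(x_k)$, $V_k=F_k(x_k)$ and $u=\ell/n$. Since $E\|\xi_k\|_\infty\le\sqrt{2\log(2p)}$, we have $\sigma E|\xi_k^Tt_l|\le B$ for all $k,l$. In particular, $-B\le EV_k\le2B$.

Define the gain over $\ell$ steps by

$$G_k=F_{k+\ell}(x_k)-F_{k+\ell}(x_{k+\ell})=V_k-V_{k+\ell}+\sigma(\xi_{k+\ell}-\xi_k)^Tt_k.$$

By hypothesis, $G_k\ge0$. By (5), the last term has expectation $-(1-e^{-u})\sigma E\xi_k^Tt_k\le uB$. Telescoping gives

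$$\sum_{k=0}^{2n}EG_k\le3B\ell+(2n+1)uB\le6B\ell.\tag{8}$$

Next, $F_{k+\ell}(x_{k+\ell})\le F_{k+\ell}(x_{k-\ell})$. Therefore

$$\begin{aligned}G_k+G_{k-\ell}&\ge F_{k+\ell}(x_k)-F_{k+\ell}(x_{k-\ell})+F_k(x_{k-\ell})-F_k(x_k)\\&=\sigma(\xi_{k+\ell}-\xi_k)^T(t_k-t_{k-\ell}).\end{aligned}$$

The left side is nonnegative, so it also dominates the positive part of the right side. The vector $g$ in (5) is independent of $t_k-t_{k-\ell}$, and $1-e^{-2u}\ge u$ for $u\le1/2$. Hence

$$E(G_k+G_{k-\ell})\ge\frac{\sigma\sqrt u}{\sqrt{2\pi}}E\|t_k-t_{k-\ell}\|_2-2uB.$$

By (8), the average of the left side over $k=n+1,\dots,2n$ is at most $12uB$. Since $14\sqrt{2\pi}<42$, the lemma follows. ∎

### S.4 Proof of Theorem 1

**The descent routine.** A proximal gradient step from $\beta$ is the increment $h$ that minimizes

$$q(\beta)^Th+\|h\|_2^2/(2\kappa)+\sum_j\phi_j^w(\beta_j+h_j).$$

Since $0\preceq2\Sigma\preceq I/(2\kappa)$, the step lowers $F_w$ by at least $\|h\|_2^2/(4\kappa)$. Its optimality condition gives $(2\Sigma-I/\kappa)h\in\partial F_w(\beta+h)$, so the new point is $(\|h\|_2/\kappa)$-stationary.

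For admissible $w$, all objective values along the descent lie in $[0,K]$. The routine therefore returns an $\epsilon$-stationary point of $\mathcal B$ after a number of operations polynomial in $p,K,1/\epsilon$. There are at most $2n+1$ calls and at most $2n+2$ stored points. This proves the running time bound.

**A good event.** Every $\beta^k$ lies in $\mathcal B$. Lemma 3 applies with $f=F_{\omega\mathbf 1}$, $t(\beta)=|\beta|$ and $B=3K$, because $\sigma\sqrt{2\log(2p)}\le\omega/2$.

Define the integer times

$$\tau_i=\tau-n\rho^{2i}\quad(1\le i\le d),\qquad\tau_{d+1}=\tau,$$

and write $x^i=\beta^{\tau_i}$ and $v^i=w^{\tau_i}$. Let $\mathcal F_i$ be generated by $\tau$ and the chain up to time $\tau_i$. By (5), given $\mathcal F_i$,

$$v^{i+1}\text{ is normal with covariance }\varsigma_i^2I,\qquad\varsigma_i\ge\sigma\rho^i\ge\rho^i/M.\tag{9}$$

Since $d+1\le3p$, the probability that some $v^i$ is inadmissible is at most $6p^2e^{-\omega^2/(8\sigma^2)}\le\delta/2$. For $i\le d$, Lemma 3 and (5) give

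$$E\big\||x^i|-|x^{d+1}|\big\|_2\le126K\rho^i/\sigma,\qquad E\|v^i-v^{d+1}\|_\infty\le\rho^i.$$

Apply Markov's inequality with factor $M^3$ to each of these. Then apply Lemma 1(b) and the triangle inequality. We obtain an event $\mathcal G$, of probability at least $1-\delta/2-2dM^{-3}$, on which all $v^i$ are admissible and

$$\|x^{i+1}-x^i\|_1\le M^9\rho^i,\qquad\|v^{i+1}-v^i\|_\infty\le M^9\rho^i\qquad(1\le i\le d).\tag{10}$$

**Nearly degenerate coordinates.** For $1\le i\le d$, put

$$r_i=M^{11}\rho^i,\qquad\mathcal D_i=\{j:m_j(x^i,v^i)\le r_i\}.$$

The set $\mathcal D_i$ is $\mathcal F_i$-measurable. On $\mathcal G$, the quantity $\Delta$ of Lemma 1 for the pair $x^i,x^{i+1}$ is at most $r_i/2$. Lemma 1 therefore gives the following on $\mathcal G$:

- $|\mathcal D_1|\le s$;
- $\mathcal D_{i+1}\subset\mathcal D_i$ for $i<d$;
- for $j\notin\mathcal D_i$, the coordinates $x_j^i$ and $x_j^{i+1}$ lie in the same cell.

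We claim that for $i<d$ and every integer $k\ge1$,

$$P\big(\mathcal G\cap\{|\mathcal D_{i+1}|\ge k\}\mid\mathcal F_i\big)\le21^{|\mathcal D_i|}M^{-4k}.\tag{11}$$

Give each $j\in\mathcal D_i$ a label. If $j\in\mathcal D_{i+1}$, the label is the breakpoint and side of a corner attaining $m_j(x^{i+1},v^{i+1})$. Otherwise it is the cell of $x_j^{i+1}$. There are at most $21^{|\mathcal D_i|}$ labelings.

Fix a labeling. Together with $\mathcal F_i$, it determines on $\mathcal G$ the set $D=\mathcal D_{i+1}$ and the cell of every coordinate outside $D$. Let $A$ consist of the coordinates outside $D$ whose cells are open intervals. By Lemma 1(a), we need only consider labelings with $|A\cup D|\le s$.

Write $x=x^{i+1}$ and $v=v^{i+1}$. Let $\bar x$ be obtained from $x$ by moving each coordinate in $D$ to its labeled breakpoint. Then $\|x-\bar x\|_1\le sr_{i+1}$, and $\bar x$ is an affine function of $x_A$ determined by the labeling and $\mathcal F_i$. There are signs $e_j$ and constants $\pi_j$, determined in the same way, such that

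$$\begin{aligned}|q_j(x)+\pi_j+e_jv_j|&\le r_{i+1}&&(j\in D),\\|q_j(x)+e_jP_j'(|x_j|)+e_jv_j|&\le\epsilon&&(j\in A).\end{aligned}$$

Replace $q(x)$ by $q(\bar x)$, with an error of at most $2Ksr_{i+1}$ per coordinate. For $j\in A$, linearize $P_j'(|x_j|)$ at the point of the closure of its cell nearest to $x_j^i$. By (10), this adds an error of at most $KM^{18}\rho^{2i}/2$. Since $\rho^{2i}\le\rho^{i+1}$, the total error per coordinate is at most $M^{19}\rho^{i+1}$.

It follows that $v_{A\cup D}$ is within Euclidean distance $M^{20}\rho^{i+1}$ of the image of an affine map from $\mathbb R^A$ to $\mathbb R^{A\cup D}$. This image is determined by the labeling and $\mathcal F_i$, and has codimension at least $|D|$. If $|D|\ge k$, project onto $k$ orthonormal directions orthogonal to it. By (9), the conditional probability of lying this close is at most

$$(M^{20}\rho^{i+1}/\varsigma_i)^k\le(M^{21}\rho)^k=M^{-4k}.$$

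A union bound over labelings proves (11).

Now take $k=1+\lfloor|\mathcal D_i|/\log_{21}M\rfloor$, which is $\mathcal F_i$-measurable. Then $21^{|\mathcal D_i|}\le M^k$, so the bound in (11) is at most $M^{-3}$. Outside a further event of probability $(d-1)M^{-3}$, we have $|\mathcal D_{i+1}|\le|\mathcal D_i|/\log_{21}M$ for every $i<d$. By (4),

$$|\mathcal D_d|\le s/(\log_{21}M)^{d-1}<1.$$

Thus $\mathcal D_d$ is empty. All margins of $x^{d+1}$ are then at least $r_d/2\ge\mu$, and $x^d$ and $x^{d+1}$ have the same cells.

**Curvature.** Let $A$ be their common free set. If it is empty, there is nothing more to prove. Otherwise, let $\theta$ be the least eigenvalue of $Q(x^d)$, and let $u$ be the eigenvector used by the descent routine. Both are $\mathcal F_d$-measurable.

By Lemma 1(d), the points $x^d\pm\epsilon u$ have the same cells as $x^d$. Neither lowered the objective by $\epsilon^3$. Averaging their Taylor expansions gives

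$$-\epsilon^3<\theta\epsilon^2/2+K\epsilon^3/6,$$

so $\theta>-3K\epsilon>-\rho$.

Suppose $\theta\le\rho$. Subtract the stationarity conditions at $x^d$ and $x^{d+1}$ on $A$, linearize at $x^d$, and take the inner product with $u$. By (10),

$$\Big|\sum_{j\in A}u_j\operatorname{sign}(x_j^d)(v_j^{d+1}-v_j^d)\Big|\le\rho M^9\mu+2\sqrt s\,\epsilon+\frac K2M^{18}\mu^2\le2M^9\rho\mu,$$

where we used $\mu\le\rho^2$. Given $\mathcal F_d$, the sum is normal with standard deviation at least $\mu/M$. This event therefore has probability at most $2M^{10}\rho\le M^{-3}$.

Outside it, $\theta>\rho$, and hence

$$Q(x^{d+1})\succeq(\rho-KM^9\mu)I\succeq(\rho/2)I.$$

Together with Lemma 1(a), this shows that $\beta^\tau=x^{d+1}$ is regular. The total failure probability is at most $\delta/2+3dM^{-3}\le\delta$. ∎

### S.5 Proof of Theorem 2

Products of coordinates of $(X,Y)$ have sub-exponential norm at most $CK$. Use Bernstein's inequality, a union bound and $\log(4p/\delta)\le M^2$. In either sample, with probability at least $1-\delta/4$, all empirical second moments of $(X,Y)$ are within $\mu^5/2$ of their expectations. Fix a pilot sample with this property.

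(a) By Jensen's inequality, the population second moments are at most $K/2$. So the pilot loss satisfies Assumption 2(a).

Let $L_*$ and $q_*$ be the population loss and gradient. On the pilot set $\mathcal B$, we have $L_*\le K+(1+R)^2\mu^5\le2K$ and $\|q-q_*\|_\infty\le\omega/8$. The Cauchy–Schwarz inequality gives

$$\|q_*\|_2^2\le4\Lambda L_*\le8\Lambda K.$$

At most $512\Lambda K/\omega^2$ indices can therefore have $|q_j|\ge\omega/4$. Assumption 2(b) holds, and Theorem 1 applies.

(b) Lemma 2 gives the claims about $\tilde\beta$. On the moment event for the main sample, it also applies to the main-sample objective and $\hat\beta$.

Put $\psi=2X_A(Y-X^T\tilde\beta)$ and $V=\operatorname{Cov}(\psi)$. Let $\tilde Q$ be the population restricted Hessian at $\tilde\beta$, and let $Z$ be the main-sample mean of $\psi-E\psi$. The gradient in $\beta_A$ of the main-sample objective at $\tilde\beta$ equals $-Z$.

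Since $|A|\le s$ and $\|\tilde\beta\|_1\le R+1$, the fourth moments of $\|\psi\|_2$ and $\|X_A\|_2$ are at most $M^C$. By the Markov and Chebyshev inequalities, the following hold outside a further event of probability $\delta/4$:

- $\|Z\|_2\le M^C/\sqrt N$;
- the sample versions of $EX_AX_A^T$ and $V$ have error at most $M^C/\sqrt N$;
- the sample means of $\|X_A\|_2^4$ and $\|\psi\|_2^2$ are at most $M^C$.

Strong convexity on $U$ gives $\|\hat\beta-\tilde\beta\|_2\le4\|Z\|_2/\rho$. A Taylor expansion of the stationarity equation, and Cauchy–Schwarz for $\hat V$, then give

$$\|\hat\beta_A-\tilde\beta_A-\tilde Q^{-1}Z\|_2\le\frac{M^C}N,\qquad|\hat v_j^2-v_j^2|\le\frac{M^C}{\sqrt N},\tag{12}$$

where $v_j^2=(\tilde Q^{-1}V\tilde Q^{-1})_{jj}\le M^C$. This proves the bound on lengths.

To bound $v_j$ from below, let $u$ be the $j$th column of $\tilde Q^{-1}$. Conditioning on $X$ and using $P_l''\le0$ for all $l$,

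$$v_j^2\ge\frac4KE(u^TX_A)^2\ge\frac2Ku^T\tilde Qu=\frac2K(\tilde Q^{-1})_{jj}\ge\frac2{K\tilde Q_{jj}}\ge\frac2{K^2}.$$

By the Berry–Esseen theorem, $\sqrt N\,u^TZ/v_j$ is within Kolmogorov distance $M^C/\sqrt N$ of the standard normal law. With (12), the coverage error is at most $\delta/2+M^C/\sqrt N$, uniformly in $\alpha$. This is at most $\delta$ under the sample size condition. ∎

### S.6 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** First suppose that $c$ is known and that $\sigma$ satisfies (2) with $\omega=1$. Define

$$\Sigma=H+2pI,\qquad-2\gamma=c-(4p+1)\mathbf 1,\qquad L(0)=\gamma^T\Sigma^{-1}\gamma.$$

Let $P_j(t)=4pt-2pt^2$ on $[0,1]$, continued linearly with slope $4p$. Since $\Sigma\succeq pI$, Assumptions 1 and 2 hold with $K=9p^2$ and $s=p$. For $w=\mathbf 1+\tilde c-c$, the function $F_w$ equals the given objective on $[0,1]^p$, up to a constant.

For admissible $w$, every stationary point lies in this box. Indeed,

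$$q_j=2(H\beta)_j+4p\beta_j+c_j-4p-1.$$

If $\beta_j=\|\beta\|_\infty>1$, then $q_j+4p+w_j>0$, contradicting stationarity. If $\beta_j=-\|\beta\|_\infty<-1$, or if $\|\beta\|_\infty\le1$ and $\beta_j<0$, then $q_j<0$. All elements of $\partial\phi_j^w(\beta_j)$ are negative too, which is again a contradiction. Theorem 1, Lemma 2 and one linear solve now give the required minimizer.

In general, draw $\xi'\sim\mathcal N(0,I_p)$ and put $\sigma'=\sigma\delta/(8p)$ and $c'=\tilde c-\sigma'\xi'$. Given $\xi'$, the law of $c'$ is $\mathcal N(c-\sigma'\xi',\sigma^2I)$. The law of $(c',\xi')$ is therefore within total variation distance $\sigma'\sqrt p/(2\sigma)\le\delta/3$ of $\mathcal N(c,\sigma^2I)\otimes\mathcal N(0,I)$.

Under this product law, $T=\max(1,\|c'\|_\infty)$ is at most $6p/\delta$ with probability at least $1-\delta/3$. Stop if this bound fails. Otherwise, condition on $c'$ and divide the objective by $T$. Apply the first part with center $c'/T$, noise level $\sigma'/T$ and failure probability $\delta/3$. Here $p\le M\le\{p/(\sigma\delta)\}^C$, which gives the stated running time. ∎

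**Proof of Theorem 4.** Enlarge $B$ so that $B\ge p\sqrt{2\log(2p)}$. Put $n=\lceil\{84B/(\sigma\delta)\}^2\rceil$ and $\eta=\sigma\delta/(2\nu\sqrt n)$.

Run Steps 1 and 2 with $\xi_\tau=\xi$ and $F_k(x)=f(x)+\sigma\xi_k^Tx$, using the known element in place of zero. As the descent routine, move to a neighbor for as long as one improves the objective by more than $\eta$. Each call makes at most $(B+\sigma\|\xi_k\|_1)/\eta$ moves, which gives the running time.

Lemma 3 with $\ell=1$ shows that $x_\tau=x_{\tau-1}$ with probability at least $1-\delta/2$. Condition on $\tau$ and the chain up to time $\tau-1$. For each neighbor $y$ of $x_{\tau-1}$, the difference $F_\tau(y)-F_\tau(x_{\tau-1})$ is normal with standard deviation at least $\sigma/\sqrt n$. With probability at least $1-\delta/2$, none of these differences lies in $[-\eta,\eta]$. If $x_\tau=x_{\tau-1}$, the stopping rule makes all of them at least $-\eta$. On both events they therefore all exceed $\eta$. ∎

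### S.7 Proof of Proposition 1

Let $X_1,\dots,X_{p-1},\zeta,\varepsilon$ be independent standard normal variables. Put $c_j=\frac12(2/3)^j$ and

$$X_p=\sum_{j<p}c_jX_j+\zeta,\qquad Y=\frac38\sum_{j<p}X_j+b\zeta+\varepsilon,\qquad2b=1.1-\frac34\sum_{j<p}c_j.$$

For $S\subset\{1,\dots,p-1\}$, let $\beta_j^S=3/8-w_j/2$ on $S$ and $\beta_j^S=0$ elsewhere. At this point $q_j=-w_j$ for $j\in S$, and $q_j=-3/4$ for the other $j<p$. Moreover,

$$g(S):=-q_p(\beta^S)-1-w_p=0.1-w_p-\sum_{j\in S}c_j(3/4-w_j).$$

Build $S$ by examining $j=1,\dots,p-1$ in order, adding $j$ whenever this leaves $g\ge0$. Since $c_{j-1}=1.5c_j$, induction gives $0\le g\le c_j$ after step $j$. For the final set, $\sqrt N\,g\le2^{p/2}c_{p-1}\to0$.

The population objective is strictly concave in each coordinate on $(0,1/4)$ and on $(-1/4,0)$. No local solution has a coordinate in these intervals. Any local solution within sup-norm distance $0.1$ of $\beta^S$ thus has support $S$, and stationarity forces it to equal $\beta^S$. But $g\ge0$, so a small increase in $\beta_p$ lowers the objective at $\beta^S$. Hence there is no population local solution within distance $0.1$.

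Let $\hat\beta^S$ be supported on $S$ and solve $\hat\Sigma_{SS}\hat\beta_S=\hat\gamma_S-w_S/2$, where hats denote sample moments. Let $\hat g$ be the sample version of $g$ at this point. All sample second moments have error $O_P(p^2/\sqrt N)$. For $N\ge p^C$, it follows that $\|\hat\beta^S-\beta^S\|_\infty=o_P(1)$. With probability tending to one, all conditions for a strict local solution hold, except possibly $\hat g<0$.

Expand $\hat\Sigma_{SS}^{-1}$ about the identity. For $C$ large enough, $\hat g-g$ equals, up to $o_P(N^{-1/2})$, the centered sample mean of

$$2\Big(X_p-\sum_{j\in S}c_jX_j\Big)(Y-X^T\beta^S).$$

This product of jointly normal variables has variance at least 4 and a bounded standardized third absolute moment. The Berry–Esseen theorem and $\sqrt N\,g\to0$ give $P(\hat g<0)\to1/2$. ∎
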